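# Copula Bases for Functional Bayes Classification: A Variational Principle, Uniqueness, and Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract:* Copula-based Bayes classifiers for functional data assume that the scores on a chosen basis have a Gaussian or $t$-copula. We determine the basis on which this assumption holds. If the scores on some orthonormal basis have an elliptical copula, then that basis minimizes the sum of the squared slopes of the scores' quantile plots. The inequality has an explicit, dimension-free remainder, and requires neither smooth marginals nor eigenvalue gaps. In infinite dimensions, the basis is unique up to rotation of its elliptical scores, even when the elliptical family is unknown. The empirical criterion estimates the basis at explicit rates and gives a classifier that attains the Bayes error. In contrast, the same classifier on pooled principal components can have error $1/2$ when the Bayes error is zero.

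## 1. Introduction

Functional classification assigns a curve to a group, usually after reducing it to its scores on a few basis functions. Delaigle and Hall (2012) found that the error rate can tend to zero as more scores are used. Berrendero, Cuevas, and Torrecilla (2018) related this perfect classification to mutual singularity of the groups. For non-Gaussian curves, Dai, Müller, and Yao (2017) built a Bayes classifier (BC) from univariate density estimates, assuming common eigenfunctions and independent scores. Huang and Ruppert (2019) dropped both assumptions. Their classifiers, BCG and BCt, project onto pooled principal components (PC) or partial least squares (PLS) directions, and join the marginal densities by a Gaussian or $t$-copula.

This leaves open the question of which basis the copula should be fitted on. A copula belongs to a coordinate system, and a rotation generally destroys its parametric form. PC and PLS directions are computed from the first two moments alone. They also move when the proportion of cases to controls is changed, although the distribution within each group stays the same.

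For independent scores, finding the basis is the problem of independent component analysis (ICA; Comon, 1994). Laplante, Ambroise, and Humbert (2026) and Jha, Besserve, and Buchholz (2026) solve it by maximizing the Wasserstein distance to normality, a functional studied by Tanaka (1973). Mesters and Zwiernik (2024) and Ribot, Seigal, and Zwiernik (2025) weaken independence to conditions on moments or cumulants. These results concern finitely many uncorrelated components, whereas the purpose of a copula is to let the scores be correlated. Ma and Sun (2007) proposed a component analysis with copulas, but did not establish identifiability.

We show that a criterion computed from univariate distributions alone finds the basis of an elliptical copula, without knowledge of the correlations, in any dimension up to infinity. There are three main contributions. The first is a variational inequality with an explicit remainder (Theorem 1). The second is that, in infinite dimensions, the law of the curve determines both the basis and the elliptical family (Theorem 2). The third is an estimator of the basis with finite-sample error bounds, and a classifier that attains the Bayes error (Theorems 3 and 4). We also show that PC and PLS directions satisfy the copula assumption only in restricted circumstances.

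Section 2 describes the model and the method, and Section 3 compares bases in two examples. Section 4 states the theory, and Section 5 discusses its limits. The proofs are in the Supplementary Materials.

## 2. Model Setup & Bayes Classifiers on a Fitted Basis

### 2.1 Copula Bases

Let $\mathcal H$ be $\mathcal L^2(\mathcal T)$ or a closed subspace of dimension at least two. We begin with one group. Let $X\in\mathcal H$ have $E\|X\|^2<\infty$ and covariance operator $\Gamma$. For $b\in\mathcal H$, write $X_b=\langle X-EX,b\rangle$ and $\|b\|_\Gamma=(EX_b^2)^{1/2}$. For an orthonormal basis $(\psi_j)$, put $X_j=X_{\psi_j}$ and $\sigma_j=\|\psi_j\|_\Gamma$.

We call $(\psi_j)$ a *copula basis* if the scores have the joint law of

$$X_j=T_j(SN_j),\qquad j=1,2,\ldots. \tag{2.1}$$

Here, each $T_j$ is strictly increasing, the $N_j$ are jointly Gaussian and standard, and $S>0$ is independent of them. For some $\tau\ge1$, every finite section $\Omega_J$ of the correlation matrix $\Omega$ of the $N_j$ must satisfy

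$$\tau^{-1}I\preceq\Omega_J\preceq\tau I. \tag{2.2}$$

This is the eigenvalue condition of Huang and Ruppert (2019), without their sparsity condition. In finite dimensions, it says only that $\Omega$ is nonsingular.

The choice $S=1$ gives the Gaussian copula, and $S^2=(\nu-2)/\chi^2_\nu$ gives the $t$-copula with $\nu>2$. Infinite elliptical sequences are Gaussian scale mixtures (Schoenberg, 1938), so (2.1) is the general elliptical copula for functional data. Except in Theorem 2, we assume that $ES^2=1$.

We call $\psi_j$ *linear* if $T_j$ is affine, and *nonlinear* otherwise. For a Gaussian copula, the nonlinear directions are those with non-Gaussian scores. Let $\mathcal H_0$ be the closed span of the linear directions.

### 2.2 The Quantile-Slope Criterion

Let $H$ be the distribution function of $SN_1$, and $F_b$ that of $X_b$. The least-squares slope of the quantile plot of $X_b$ against $H$ is

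$$s(b)=\int_0^1F_b^{-1}(u)H^{-1}(u)\,du=\max\{E(X_bW):W\sim H\}. \tag{2.3}$$

The maximum is over all couplings, and the comonotone coupling attains it. Because $H$ is symmetric, $s$ is a seminorm, and $s(b)\le\|b\|_\Gamma$. When $S=1$, the ratio $s(b)^2/\|b\|_\Gamma^2$ is the population version of the normality statistic of Shapiro and Francia (1972).

We choose the basis $(b_i)$ that minimizes $\sum_i s(b_i)^2$.

### 2.3 Estimation of the Basis

Given $n$ independent curves, define $\hat s(b)$ by (2.3) with the empirical quantile function. Fix a subspace $\mathcal V$ of dimension $d$, such as a spline space or the span of the leading PCs of an independent sample. Let $P$ be the projection onto $\mathcal V$, and let $\delta=\operatorname{tr}\{(I-P)\Gamma\}$ be the variance omitted.

A *frame* is a finite or countable family $(b_i)$ in $\mathcal V$ with $\sum_i\langle x,b_i\rangle^2=\|Px\|^2$ for all $x$. Its members have norm at most one. Every orthonormal basis of $\mathcal V$ is a frame, and so is $(P\psi_j)$.

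Our estimator $(\hat b_i)$ is any measurable frame that minimizes, to within $1/n$,

$$\sum_i\{\hat q(b_i)-\lambda\,\hat q(b_i)^2\},\qquad 0\le\lambda\le1. \tag{2.4}$$

With one group, $\hat q=\hat s^2$. With two groups, $\hat q$ is the sum of their values of $\hat s^2$. The second term discourages splitting one basis function among several members of the frame. We order the $\hat b_i$ by decreasing $\hat q$, padding with zeros if necessary.

### 2.4 The Classifier

Let $Y\in\{0,1\}$ be the group label, with $\pi_k=\Pr(Y=k)>0$. Let $G_k$ be the group covariances and $\mu$ the difference of the group means. The pooled covariance is

$$G=\pi_0G_0+\pi_1G_1+\pi_0\pi_1\,\mu\otimes\mu.$$

Split the sample into three equal parts.

1. Fit $(\hat b_i)$ on the first part.
2. On the second part, for each $J\le n$ and $h\in\{1,1/2,\ldots,1/n\}$, estimate the density of the first $J$ scores in group $k$ by
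$$\hat f_k(x)=c_k\{\hat F_{1k}(x_1),\ldots,\hat F_{Jk}(x_J)\mid\hat\Omega_k\}\prod_{j\le J}\hat f_{jk}(x_j).$$
Here, $c_k$ is the copula density, $\hat f_{jk}$ is a Gaussian kernel estimate with bandwidth $h$, and $\hat F_{jk}$ is its integral. The matrix $\hat\Omega_k$ is the sine transform of Kendall's tau, replaced by $I$ if it is not positive definite. Assign a curve to group 1 when $\hat\pi_1\hat f_1>\hat\pi_0\hat f_0$.
3. Select the pair $(J,h)$ with the fewest errors on the third part.

Step 2 is essentially the rule of Huang and Ruppert (2019), applied on the new basis.

## 3. Comparison of Bases using Two Examples

### 3.1 Rotated Eigenfunctions

Consider the simulation scenarios RSSV and RSDV of Huang and Ruppert (2019), before measurement noise is added. Group 0 has independent centered exponential scores on a finite Fourier basis. Group 1 is Gaussian, with the same mean and rotated eigenfunctions.

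The Fourier basis is a Gaussian copula basis for both groups. By Theorem 1 below, it is the only one, up to order and signs. It does not diagonalize $G$. Thus, the Gaussian copula model is exactly correct in these scenarios, but not on the pooled PCs.

### 3.2 Complete Loss of the Signal

The wrong basis can hide the difference between the groups entirely. The *population version* of a classifier uses the true marginals and rank correlations. For BCt, it uses the tail index that maximizes the expected pseudo-likelihood.

**Proposition 1.** *There are two equally likely groups with a common Gaussian copula basis and Bayes error zero, for which the pooled eigenvalues are distinct and the population versions of BC, BCG, and BCt on the first $J$ pooled PCs have error $1/2$ for every $J$.*

The group means in this example are equal, so population PLS produces no directions. By Theorem 4, the classifier of Section 2.4 has error tending to zero.

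## 4. Theoretical Properties

### 4.1 The variational principle

We need an index of nonlinearity for each score. Let $B$ be a standard Brownian motion and $N$ a standard normal variable, with $B$, $N$, and $S$ independent. For $0\le t<1$, define

$$m_j(t)=\frac{\partial}{\partial x}E\big[T_j\{S(x+\sqrt{1-t}\,N)\}\mid S\big]\Big|_{x=B(t)}, \tag{4.1}$$

$$\eta_j=\frac1{\sigma_j}\int_0^1E\big[S\,|m_j(t)-E\{m_j(t)\mid S\}|\big]\,dt.$$

Thus, $\eta_j$ measures the variability of a smoothed derivative of $T_j$. It depends only on the laws of $S$ and $X_j/\sigma_j$, and it is zero exactly when $\psi_j$ is linear.

Put $s_j=s(\psi_j)>0$. For $b=\sum_ja_j\psi_j\ne0$, let

$$K(b)=\sum_{j,l}s_js_l\,\Omega_{jl}\,a_ja_l,\qquad R(b)=\frac{\sum_{j\ne l}\eta_j^2\sigma_j^2a_j^2\,s_l^2a_l^2}{16\,\tau^5\sum_j\sigma_j^2a_j^2}.$$

**Theorem 1.** *Let $(\psi_j)$ be a copula basis. For every $b\neq0$,*

$$s(b)^2\ge K(b)+R(b). \tag{4.2}$$

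*Consequently, every orthonormal basis $(b_i)$ of $\mathcal H$ satisfies*

$$\sum_is(b_i)^2\ \ge\ \sum_js(\psi_j)^2+\sum_iR(b_i). \tag{4.3}$$

*The minimizers of $\sum_i s(b_i)^2$ are exactly the bases consisting of the nonlinear $\psi_j$, up to sign, and an orthonormal basis of $\mathcal H_0$. The scores on each minimizer have the form (2.1), and every copula basis with the same law of $S$ is a minimizer.*

Theorem 1 characterizes the copula basis by an extremal property, as the maximization of variance characterizes the PCs. It needs no densities, and the dimension does not enter the remainder. The correlations appear through the quadratic form $K$, whose trace is the same in every basis.

*Remark.* Inequality (4.3) without the remainder can also be deduced from Cuesta-Albertos, Rüschendorf, and Tuero-Díaz (1993). They showed that the squared Wasserstein distance between two vectors is at least the sum of the squared marginal distances, with equality under a common copula. It is the remainder that gives uniqueness and rates. Its proof builds a Gaussian variable from a martingale representation, an idea we take from Eldan, Mikulincer, and Zhai (2020).

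### 4.2 Uniqueness when the copula family is unknown

Theorem 1 compares bases within one elliptical family. It leaves open whether a curve could have, for example, a Gaussian copula on one basis and a $t$-copula on another. We exclude this using the following assumption, which is Condition C1 of Dai, Müller, and Yao (2017).

**Assumption A1.** The standardized scores $X_j/\sigma_j$ have densities that are bounded uniformly in $j$.

**Theorem 2.** *Let $\dim\mathcal H=\infty$. Suppose that $X$ has two copula bases satisfying A1, with arbitrary mixing variables $S$ and $\tilde S$, on which no moment condition is imposed. Then $\tilde S=cS$ almost surely, for a constant $c>0$. The two bases have the same nonlinear directions, up to order and sign, and the same space $\mathcal H_0$.*

Like perfect classification, Theorem 2 draws on the infinite dimension of the data. A single curve reveals its own value of $S$, and the proof shows that this information does not depend on the basis.

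### 4.3 When PC and PLS directions are copula bases

**Proposition 2.** *(a) Fix the two group distributions. Suppose that, for each of three values of $\pi_1$, some eigenbasis of $G$ is a Gaussian copula basis for both groups. Then every direction that is nonlinear in either group is an eigenfunction of both $G_0$ and $G_1$. Within each group, its score is independent of all the other scores.*

*(b) Let $\dim\mathcal H<\infty$, and suppose that $\mu,G\mu,G^2\mu,\ldots$ span $\mathcal H$, so that PLS yields a full set of scores. If the PC and the PLS score vectors of one group both satisfy (2.1)–(2.2) with the same law of $S$, then that group is elliptical. In particular, it is Gaussian if $S=1$.*

By part (a), if BCG is correctly specified regardless of the sampling proportions, its copula can link only scores that are Gaussian in both groups. The model then reduces to that of BC on the non-Gaussian scores and quadratic discriminant analysis on the rest.

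### 4.4 Rates of convergence

Let $\zeta(L)^2$ be the supremum of $E(V^2\mathbf 1\{|V|>L\})$ over $V\sim H$ and $V=X_b/\|b\|_\Gamma$, for $0\neq b\in\mathcal V$. Put

$$e_n^2=d\,\inf_{L\ge1}\{L^4/n+\zeta(L)^2\},\qquad\rho_n=e_n^2+\sqrt\delta.$$

For fixed $\mathcal V$, we always have $e_n\to0$. If these variables are uniformly sub-Gaussian, then $e_n^2=O(d\log^2n/n)$.

**Assumption A2.** We have $\operatorname{tr}\Gamma\le1$ and $\inf_j\eta_j\ge\eta>0$. In addition, $\|b\|_\Gamma^2\le\tau\sum_j\sigma_j^2\langle b,\psi_j\rangle^2$ for all $b$.

The first condition is a normalization. The last follows from (2.2) when the copula is Gaussian.

**Theorem 3.** *Consider one group with a copula basis satisfying A2. There is a constant $C$, depending only on $\tau$ and $\eta$, such that*

$$E\sum_i\inf_{j,c}\|\hat b_i-c\psi_j\|_\Gamma^2\le C(\rho_n+\lambda^2) \tag{4.4}$$

*and, if $\lambda>0$,*

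$$E\sum_j\sigma_j^4\inf_{i,\pm}\|\hat b_i\pm\psi_j\|^2\le C(\rho_n/\lambda+\lambda). \tag{4.5}$$

*If $\mathcal V=\mathcal H$, $\lambda=0$, and (2.4) is minimized over orthonormal bases only, then*

$$E\sum_i\min_{j,\pm}\|\hat b_i\pm\psi_j\|^2\le Ce_n^2/\min_j\sigma_j^2. \tag{4.6}$$

With $\lambda=\sqrt{\rho_n}$, the scores are recovered with total squared error $O(\rho_n)$. For sub-Gaussian scores and a suitable $d$, this is $O\{(\log^2n/n)^{(\alpha-1)/(\alpha+1)}\}$ when $\delta=O(d^{1-\alpha})$, and $O(\log^3n/n)$ when $\delta$ decays geometrically.

When all $\sigma_j^2=1/d$, (4.6) gives an average squared error of $O(d\log^2n/n)$ per direction. Up to logarithms, this is the minimax order for independent components (Auddy and Yuan, 2025).

### 4.5 Attaining the Bayes error

**Theorem 4.** *Suppose that the two groups have a common, unknown copula basis whose scores have densities, and that the law of $S$ in each group is known. Let $\lambda\to0$, with $e_n+\sqrt\delta=o(\lambda)$ in both groups. Then the expected error of the classifier of Section 2.4 tends to the Bayes error based on the whole curve. In particular, it achieves perfect classification whenever any classifier does.*

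Neither A1 nor A2 is needed, so any number of scores may be linear. The tuning conditions can always be met by letting $\mathcal V$ grow slowly enough.

## 5. Discussion

### 5.1 Remarks

The basis of a functional copula model is determined by the distribution of the curves, and it can be found from the marginal distributions of projections. PCs remain useful for choosing the space $\mathcal V$ within which to search. Theorem 4 shows that, on the fitted basis, univariate density estimates and rank correlations suffice to reach the Bayes error.

### 5.2 Future Work

Our results concern fully observed curves and orthonormal bases. The estimator takes the law of $S$ as known, although Theorem 2 shows that it is identifiable. We do not claim that the infinite-dimensional rates are optimal. We have also not studied the computational cost of (2.4) or its numerical performance.

## Supplementary Materials

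### S1. Proof of Theorem 1

**S1.1 A martingale representation.** First, let $b=\sum_{j\le J}a_j\psi_j\ne0$. Choose $z_1,\ldots,z_J\in\mathbb R^J$ with Gram matrix $\Omega_J$, and a standard Brownian motion $\mathbf B$ in $\mathbb R^J$ independent of $S$. Put $B_j=z_j\cdot\mathbf B$ and $N_j=B_j(1)$, and define $m_j$ by (4.1) with $B=B_j$.

Given $S$, the scores are square integrable, and Itô's formula gives

$$X_b=E(X_b\mid S)+\int_0^1v_t\cdot d\mathbf B(t),\qquad v_t=\sum_ja_jm_j(t)z_j. \tag{S1}$$

Here, $m_j>0$ because $T_j$ is strictly increasing, and $\int_0^1Em_j^2\,dt\le\sigma_j^2$. By (2.2),

$$\tau^{-1}\sum_ja_j^2m_j(t)^2\le|v_t|^2\le\tau\sum_ja_j^2m_j(t)^2. \tag{S2}$$

No moment of $S$ has been used so far. These relations show that $\Gamma$ is injective, and they give the last condition of A2 when $S=1$.

Gaussian integration by parts yields

$$m_j(t)=(1-t)^{-1}E\big[X_j\{B_j(1)-B_j(t)\}\mid S,B_j(t)\big].$$

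Because $E\{B_j(1)-B_j(t)\mid B_j(1)\}=(1-t)B_j(1)$, we obtain

$$E\{Sm_j(t)\}=E(X_jSN_j)=s_j,\qquad\text{and hence}\qquad\eta_j\sigma_j\le2s_j. \tag{S3}$$

If $\eta_j=0$, then (S1) makes $X_j$ affine in $N_j$ given $S$, so $T_j$ is affine. The converse is immediate.

**S1.2 A coupling.** Let $\alpha(t)=E(S|v_t|)$ and $A=\int_0^1\alpha(t)^2dt$. By the Cauchy–Schwarz inequality and (S2),

$$0<A\le\tau\sum_j\sigma_j^2a_j^2. \tag{S4}$$

Define

$$W=SA^{-1/2}\int_0^1\alpha(t)\frac{v_t}{|v_t|}\cdot d\mathbf B(t).$$

Given $S$, the integral has deterministic quadratic variation, so it is $N(0,A)$. Thus, $W\sim H$. The Itô isometry, applied given $S$, shows that $E(X_bW)=\sqrt A$. By (2.3), $s(b)^2\ge A$.

**S1.3 The remainder.** Put $M_j=Sm_j(t)$ and $y=Sv_t$, and let primes denote an independent copy. Then $A=\int_0^1E(|y||y'|)\,dt$, and $E(y\cdot y')=K(b)$ by (S3). Applying (2.2) to the Gram determinant of $y$ and $y'$ gives

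$$|y|^2|y'|^2\ge(y\cdot y')^2+\tau^{-2}\sum_{j<l}a_j^2a_l^2(M_jM_l'-M_lM_j')^2.$$

Take square roots and integrate. Jensen's inequality for the Euclidean norm yields

$$A^2\ge K(b)^2+\tau^{-2}\sum_{j<l}a_j^2a_l^2\beta_{jl}^2,\qquad\beta_{jl}=\int_0^1E|M_jM_l'-M_lM_j'|\,dt. \tag{S5}$$

To bound $\beta_{jl}$, let $(\xi_1,\xi_2)$ be bivariate normal with correlation $\varrho$. Any two square-integrable functions of $\xi_1$ and of $\xi_2$ have correlation at most $|\varrho|$ (Gebelein, 1941). For integrable $f=f(\xi_1)$ and $g=g(\xi_2)$, it follows that

$$E|f-g|=\int E(\mathbf 1_{f>u}-\mathbf 1_{g>u})^2du\ge(1-\varrho^2)\int\operatorname{var}(\mathbf 1_{f>u})\,du\ge\frac{1-\varrho^2}{2}E|f-Ef|.$$

The last step uses $\int\operatorname{var}(\mathbf 1_{f>u})\,du=E|f-f'|/2$.

Now average over the primed variables in $\beta_{jl}$, and apply this inequality given $S$ to $\{B_j(t),B_l(t)\}$. Because $1-\Omega_{jl}^2\ge1/\tau$,

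$$\beta_{jl}\ge\int_0^1E|s_lM_j-s_jM_l|\,dt\ge\frac{s_l\,\sigma_j\eta_j}{2\tau}.$$

Also, $\beta_{jl}=\beta_{lj}$ and $A-K(b)\ge\{A^2-K(b)^2\}/(2A)$. Hence, (S4) and (S5) give $A-K(b)\ge R(b)$.

This proves (4.2) for finite sums. Truncation extends it to all $b$, because $s$, $K$, and the denominator of $R$ are continuous, and the numerator converges monotonically.

**S1.4 The minimizers.** The form $K$ is that of a positive injective operator, also denoted by $K$, with trace $\sum_js_j^2<\infty$. Summing (4.2) over a basis gives (4.3).

The remainder $R(b)$ vanishes only if $b$ is a multiple of one $\psi_j$ or lies in $\mathcal H_0$. In both cases, $s(b)^2=K(b)$; for $b\in\mathcal H_0$, this holds because $X_b=S\sum_ja_js_jN_j$. This identifies the minimizers and shows that their scores have the form (2.1). Finally, (4.3) applies to any other copula basis with the same law of $S$, so that basis is also a minimizer. ∎

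### S2. Proof of Theorem 2

Tildes refer to the second basis. Each $SN_j$ is a function of $X$, and $J^{-1}\sum_{j\le J}N_j^2$ has mean one and variance at most $2\tau/J$. Hence, $S$ and the $N_j$ are functions of $X$, as are $\tilde S$ and the $\tilde N_i$.

*Step 1: if $X_{b_n}\to0$ and $|X_{b_n}|\to\Lambda$, both weakly in $L^2$, then $\Lambda$ is a function of $S$.*

By (S1) and (S2), $X_b\mapsto\langle b,\psi_j\rangle$ is bounded for the $L^2$ norm. Therefore, $\langle b_n,\psi_j\rangle\to0$ for each $j$. Deleting the first $J$ terms of $X_{b_n}$ thus changes it by $o(1)$ in $L^2$. It follows that $\Lambda$ is measurable with respect to $\mathcal F_J=\sigma(S,N_j:j>J)$, for every $J$.

Let $\xi$ be a finite linear combination of the $N_j$, and let $\xi_J$ be its projection onto the closed span of $\{N_j:j>J\}$. By (2.2), these spans intersect in $\{0\}$, so $\xi_J\to0$. For bounded $\varphi$,

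$$E\{\varphi(S)e^\xi\mid\mathcal F_J\}=\varphi(S)\,e^{\xi_J+\operatorname{var}(\xi-\xi_J)/2}\to\varphi(S)Ee^\xi\quad\text{in }L^2.$$

The variables $\varphi(S)e^\xi$ span a dense subspace of $L^2\{\sigma(X)\}$. Hence, $\Lambda=E(\Lambda\mid\mathcal F_J)\to E(\Lambda\mid S)$.

*Step 2: $S$ and $\tilde S$ are functions of each other.*

Choose $i_1<i_2<\cdots$ such that $V_n=\tilde X_{i_n}/\tilde\sigma_{i_n}$ converges both weakly in $L^2$ and in distribution. Because the rows of $\tilde\Omega$ are square summable, we may also require that $\tilde\Omega_{i_ni_{n+1}}\to0$.

By A1, the limiting distribution function $F$ is continuous. Hence, $\tilde T_{i_n}/\tilde\sigma_{i_n}$ converges, at continuity points of the limit, to the strictly increasing function $T_*=F^{-1}\circ\tilde H$.

The differences $V_n-V_{n+1}$ tend weakly to zero. Along a subsequence, their absolute values have a weak limit $\Lambda$. By Step 1, applied to each basis, $\Lambda$ is a function of $S$ and also of $\tilde S$.

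Testing against bounded functions of $\tilde S$, and using uniform integrability, gives $\Lambda=g(\tilde S)$. Here, for independent standard normal $N$ and $N'$,

$$g(x)=E|T_*(xN)-T_*(xN')|=2\int\Phi(z/x)\Phi(-z/x)\,dT_*(z).$$

The integrand is strictly increasing in $x>0$ for each $z\ne0$. Thus, $g$ is strictly increasing wherever it is finite, and $\tilde S=g^{-1}(\Lambda)$ is a function of $S$. The converse follows by symmetry.

*Step 3: conditioning.*

By Step 2, both $(N_j)$ and $(\tilde N_i)$ are independent of $S$. Given $S$, both bases are therefore Gaussian copula bases, and $E(\|X\|^2\mid S)<\infty$. Moreover, $T_j(S\,\cdot)$ is affine exactly when $T_j$ is. Theorem 1 shows that the nonlinear directions and the spaces $\mathcal H_0$ agree.

If there is a nonlinear direction, then $T_j(SN_j)=\tilde T_i(\tilde S\tilde N_i)$ for some $i$ and $j$, after a possible change of sign. Given $S$, the variables $N_j$ and $\tilde N_i$ are comonotone and standard normal, so they are equal. Thus, $T_j(z)=\tilde T_i(z\tilde S/S)$ for almost every $z$, and injectivity makes $\tilde S/S$ constant.

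If all directions are linear, then $\operatorname{var}(X_1\mid S)$ is a constant multiple of both $S^2$ and $\tilde S^2$, with the same conclusion. ∎

### S3. Proof of Theorem 3

**Lemma 1.** *There is a random variable $\epsilon$, with $E\epsilon^2\le Ce_n^2$ for a universal $C$, such that*

$$|(\hat s-s)(b)-(\hat s-s)(b')|\le\epsilon\,\|b-b'\|_\Gamma\qquad\text{for all }b,b'\in\mathcal V.$$

*Proof.* For $b\ne0$, the law of $X_b$ has no atoms. Indeed, if $a_j\ne0$, then $N_j$ has variance at least $1/\tau$ given $S$ and the other $N_l$.

Let $W\sim H$ be comonotone with $X_b$ under the true law. Let $\hat W\sim H$ be comonotone with $X_b$ under the empirical law, using randomization, and write $\hat E$ for the corresponding expectation. For $u\in\mathcal V$ with $\|u\|_\Gamma=1$, put $U=X_u$.

By (2.3), $E(UW)$ and $\hat E(U\hat W)$ are subgradients at $b$, in direction $u$, of the convex functions $s$ and $\hat s$. Integrating along segments shows that we may take

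$$\epsilon=\sup_{b,u}|\hat E(U\hat W)-E(UW)|.$$

Let a bar denote truncation to $[-L,L]$. We bound three terms.

(i) Replacing $W$ and $\hat W$ by their truncations costs at most $\zeta(L)\{1+(\hat EU^2)^{1/2}\}$. Also, $E\sup_u\hat EU^2\le d$.

(ii) Then replacing $U$ by $\bar U$ costs at most
$$2\zeta(L)^2+L\sup_u|(\hat E-E)(|U|-L)_+|.$$
By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum has second moment at most $Cd/n$.

(iii) Let $\Delta$ be the largest difference between empirical and true probabilities over intersections of two half-spaces with normals in $\mathcal V$. This class has VC dimension $O(d)$, so $E\Delta^2\le Cd/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

The event $\{\pm W>w\}$ is such a half-space. Under the empirical law, this half-space is nested with $\{\pm\hat W>w\}$, and their probabilities differ by at most $\Delta$. Hence, the true probability of $\{\pm U>x,\pm W>w\}$ and the empirical probability of $\{\pm U>x,\pm\hat W>w\}$ differ by at most $2\Delta$. Integrating over $(x,w)\in[0,L]^2$, for the four choices of signs, bounds the difference between the truncated expectations by $8L^2\Delta$.

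Because $\zeta\le1\le L$, these bounds give $E\epsilon^2\le Cd\{L^4/n+\zeta(L)^2\}$. ∎

*Proof of Theorem 3.* Put $a_{ij}=\langle\hat b_i,\psi_j\rangle$, let $j(i)$ maximize $\sigma_j|a_{ij}|$, and define

$$D=\sum_i\sum_{j\ne j(i)}\sigma_j^2a_{ij}^2\le1.$$

Write $r=s^2-K$. By (4.2), (S3), and A2,

$$\sum_ir(\hat b_i)\ge\gamma D,\qquad\gamma=\frac{\eta^4}{64\tau^5}. \tag{S6}$$

We compare $(\hat b_i)$ with the frame $(P\psi_j)$. The sum of $K$ over either frame is $\operatorname{tr}(PK)$. The seminorms $\sqrt K$ and $s$ are both bounded by $\|\cdot\|_\Gamma$, and $r(\psi_j)=0$. Hence, the Cauchy–Schwarz inequality gives

$$\sum_jr(P\psi_j)\le4\sqrt\delta. \tag{S7}$$

Let $c_i=a_{ij(i)}P\psi_{j(i)}$ and $\omega_j=\sum_{i:j(i)=j}a_{ij}^2\le1$. Then

$$\sum_i\|c_i\|_\Gamma^2\le\sum_i\|\hat b_i\|_\Gamma^2=\operatorname{tr}(P\Gamma)\le1,$$

and by A2,

$$\kappa:=\Big(\sum_i\|\hat b_i-c_i\|_\Gamma^2\Big)^{1/2}\le\sqrt{\tau D}+\sqrt\delta.$$

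Suppose first that $\epsilon\le1$. The function $\mathcal E=\hat s^2-s^2$ is homogeneous of degree two on $\mathcal V$. Lemma 1 gives

$$|\mathcal E(b)-\mathcal E(b')|\le3\epsilon\|b-b'\|_\Gamma(\|b\|_\Gamma+\|b'\|_\Gamma).$$

Thus, $\sum_i|\mathcal E(\hat b_i)-\mathcal E(c_i)|\le6\epsilon\kappa$. In addition,

$$\sum_j\mathcal E(P\psi_j)-\sum_i\mathcal E(c_i)=\sum_j(1-\omega_j)\mathcal E(P\psi_j)\le3\epsilon\sum_i(\|\hat b_i\|_\Gamma^2-\|c_i\|_\Gamma^2)\le6\epsilon\kappa.$$

For the penalty, $\hat s$ is a seminorm bounded by $2\|\cdot\|_\Gamma$ on $\mathcal V$, so

$$\sum_i\hat s(\hat b_i)^4\le\sum_i\hat s(c_i)^4+64\kappa\le\sum_j\hat s(P\psi_j)^4\max_ia_{ij}^2+64\kappa.$$

Combining these bounds with (S6), (S7), and the definition of the estimator gives

$$\gamma D+\lambda D'\le4\sqrt\delta+(12\epsilon+64\lambda)(\sqrt{\tau D}+\sqrt\delta)+1/n,$$

where $D'=\sum_j\hat s(P\psi_j)^4(1-\max_ia_{ij}^2)$. Therefore,

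$$D+\lambda D'\le C(\epsilon^2+\lambda^2+\sqrt\delta+1/n). \tag{S8}$$

The sum in (4.4) is at most $\tau D$. For (4.5), we use

$$\inf_{i,\pm}\|\hat b_i\pm\psi_j\|^2\le2\big(1-\max_ia_{ij}^2\big),\qquad\sigma_j\le 2s_j/\eta,\qquad\sum_j|\hat s(P\psi_j)^4-s_j^4|\le C(\epsilon+\sqrt\delta).$$

These bound the sum in (4.5) by $C(D'+\epsilon+\sqrt\delta)$, and $\epsilon\le\epsilon^2/\lambda+\lambda$.

If $\epsilon>1$, then $D$ and both sums are at most a constant, and hence at most $C\epsilon^2$. Taking expectations, and noting that $e_n^2\ge1/n$, proves (4.4) and (4.5).

When $P=I$, the comparison frame is an orthonormal basis, so the same argument applies to the restricted minimization. The sum in (4.6) is then at most $2D/\min_j\sigma_j^2$. ∎

### S4. Proof of Theorem 4

**S4.1 Convergence of the basis.** Let $q$, $K$, and $r$ now denote the sums over the two groups of $s^2$, $K$, and $s^2-K$. Let $\mathcal H_0$ be the closed span of the directions that are linear in both groups. By Section S1.4, the zero set $\mathcal Z$ of $r$ is the union of $\mathcal H_0$ and the lines spanned by the remaining $\psi_j$.

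Let $K_\circ$ be the block-diagonal part of $K$ for this decomposition. It is positive, injective, and of trace class, and $q(b)=\langle b,K_\circ b\rangle$ on $\mathcal Z$. Choose an eigenbasis $(\psi_j^*)$ of $K_\circ$ contained in $\mathcal Z$.

By passing to subsequences, we may assume that the variables $\epsilon$ of Lemma 1 are $o(\lambda)$ almost surely in both groups. Fix such an outcome. Uniformly over frames, $\sum_i|\hat q(b_i)-q(b_i)|=o(\lambda)$, and the same holds for the squares. Comparing $(\hat b_i)$ with $(P\psi_j^*)$, and using $\sqrt\delta=o(\lambda)$, gives

$$\sum_ir(\hat b_i)+\lambda\Big\{\operatorname{tr}K_\circ^2-\sum_iq(\hat b_i)^2\Big\}\le o(\lambda).$$

Thus, $\sum_ir(\hat b_i)\to0$ and $\liminf\sum_iq(\hat b_i)^2\ge\operatorname{tr}K_\circ^2$.

Every subsequence has a further subsequence along which each $\hat b_i$ converges weakly to some $b_i$, with $\sum_ib_i\otimes b_i\preceq I$. Because the covariance operators are compact, $q$ and $r$ are weakly continuous on bounded sets. Hence, $b_i\in\mathcal Z$.

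The ordering gives $\hat q(\hat b_i)\le C/i$, so we may pass to the limit in the sum of squares:

$$\operatorname{tr}K_\circ^2\le\sum_i\langle b_i,K_\circ b_i\rangle^2\le\sum_i\|b_i\|^2\|K_\circ b_i\|^2\le\sum_i\|K_\circ b_i\|^2\le\operatorname{tr}K_\circ^2.$$

Equality holds throughout. Because $K_\circ$ is injective, every nonzero $b_i$ has norm one and $\sum_ib_i\otimes b_i=I$. The nonzero $b_i$ therefore form an orthonormal basis. They come first in the ordering, and $\hat b_i\to b_i$ in norm for each of them.

This basis lies in $\mathcal Z$. In both groups, its scores have the form (2.1), with densities and nonsingular finite correlation matrices.

**S4.2 Convergence of the error.** It suffices to work along such a subsequence, conditionally on the first part of the sample. By Hoeffding's inequality, selecting among the $n^2$ candidates adds $O(\sqrt{\log n/n})$ to the expected error. We may therefore consider fixed $J$ and $h$.

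Let $f_k$ be the density in group $k$ of $\mathbf X_J=(\langle X,b_i\rangle)_{i\le J}$. Let $f_{k,h}$ have the same copula, with each marginal convolved with $N(0,h^2)$. Put

$$g=\pi_1f_1-\pi_0f_0,\qquad g_h=\pi_1f_{1,h}-\pi_0f_{0,h}.$$

Because $\hat b_i\to b_i$, the kernel estimates and their integrals converge uniformly, in probability, to the smoothed marginals. The sample Kendall's tau also converges, because the scores have no atoms. Its population value for elliptical copulas is $(2/\pi)\arcsin\Omega_{jl}$ (Lindskog, McNeil, and Schmock, 2003), so $\hat\Omega_k$ is consistent.

The copula density is continuous in its arguments and in $\Omega$, except possibly where an argument equals $1/2$. Hence, the fitted discriminant at a new curve converges in probability to $g_h(\mathbf X_J)$.

Where $g\,g_h>0$, the rule asymptotically agrees with the Bayes rule based on $\mathbf X_J$. Elsewhere, $|g|\le|g-g_h|$. The upper limit of its excess over the full Bayes error is therefore at most

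$$2E\big|\Pr(Y=1\mid X)-\Pr(Y=1\mid\mathbf X_J)\big|+\|g-g_h\|_1.$$

As $h\to0$, we have $f_{k,h}\to f_k$ almost everywhere on $\{f_k>0\}$, so the second term vanishes by Scheffé's lemma. The first vanishes as $J$ increases to $\dim\mathcal H$, by martingale convergence. Dominated convergence removes the conditioning. ∎

### S5. Proofs of Propositions 1 & 2

*Proof of Proposition 1.* Let $(N_1,N_2)$ be standard normal with correlation $1/2$, and let $T(z)=\Phi(z)-1/2$. Put

$$\xi_1=T(N_1),\qquad\xi_2=a\{N_2+T(N_2)\}.$$

Kendall's tau of $(\xi_1+\xi_2,\xi_1-\xi_2)$ is $E\operatorname{sign}\{(\xi_1-\xi_1')^2-(\xi_2-\xi_2')^2\}$. It moves continuously from $1$ to $-1$ as $a$ runs over $(0,\infty)$. Choose $a$ to make it zero.

Take independent copies $(\xi_{m1},\xi_{m2})$ of the pair. In group 0, let

$$X=\sum_{m\ge1}\theta^m(\xi_{m1}\psi_{2m-1}+\xi_{m2}\psi_{2m}).$$

In group 1, interchange $\xi_{m1}$ and $\xi_{m2}$. Then $(\psi_j)$ is a common Gaussian copula basis, with $\tau=2$. The sequence $\theta^{-m}\langle X,\psi_{2m-1}\rangle$ is bounded in group 0 and almost surely unbounded in group 1. Thus, the Bayes error is zero.

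The pooled eigenfunctions are $(\psi_{2m-1}\pm\psi_{2m})/\sqrt2$, with eigenvalues $\theta^{2m}(v\pm c)$. Here, $v$ is the average of the two variances and $c=\operatorname{cov}(\xi_1,\xi_2)\in(0,v)$. The eigenvalues are distinct for small $\theta>0$.

The laws of the PC score vectors in the two groups differ only by reversing the signs of some coordinates. Every score is symmetric, and all Kendall correlations between distinct scores are zero. Hence, the groups have the same fitted marginals, and both fitted correlation matrices are $I$.

The $t$-copula with correlation $I$ is invariant under sign reversals, so the expected pseudo-likelihoods also agree. All three classifiers therefore fit the same density to both groups. ∎

*Proof of Proposition 2.* (a) By Theorem 1, a nonlinear direction $\psi_j$ belongs, up to sign, to all three eigenbases. Therefore, $(I-\psi_j\otimes\psi_j)G\psi_j$ vanishes at three values of $\pi_1$. It is a polynomial of degree at most two in $\pi_1$, so it also vanishes at $0$ and $1$. Thus, $\psi_j$ is an eigenfunction of $G_0$ and $G_1$.

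In each group, (S1) then gives

$$0=\operatorname{cov}(X_j,X_l)=\Omega_{jl}\int_0^1E(m_jm_l)\,dt,\qquad l\ne j.$$

Because $m_jm_l>0$, we have $\Omega_{jl}=0$ for all $l\neq j$, which proves independence.

(b) The PLS scores are, up to centering and scale, $\langle X,w_i\rangle$. Here, $(w_i)$ is the Gram–Schmidt orthonormalization of $\mu,G\mu,\ldots$ for the inner product $\langle\cdot,G\,\cdot\rangle$ (Helland, 1988). In this basis, $G$ has a symmetric matrix with all entries $(i,i+1)$ nonzero. Hence, no $w_i$ is an eigenfunction of $G$.

The pooled eigenfunctions and $(G^{1/2}w_i)$ are then two orthonormal copula bases for $G^{-1/2}X$ with no common direction. By Theorem 1, there is no nonlinear direction, so the group is elliptical. ∎

## References

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Annals of Statistics* 53.

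Berrendero, J. R., Cuevas, A., and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association* 113, 1210–1218.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36, 287–314.

Cuesta-Albertos, J. A., Rüschendorf, L., and Tuero-Díaz, A. (1993). Optimal coupling of multivariate distributions and stochastic processes. *Journal of Multivariate Analysis* 46, 335–361.

Dai, X., Müller, H.-G., and Yao, F. (2017). Optimal Bayes classifiers for functional data and density ratios. *Biometrika* 104, 545–560. Condition numbering follows arXiv:1605.03707.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society, Series B* 74, 267–286.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability* 48, 2494–2524.

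Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* 21, 364–379.

Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics: Simulation and Computation* 17, 581–607.

Huang, W. and Ruppert, D. (2019). Copula-based functional Bayes classification with principal components and partial least squares. arXiv:1906.00538.

Jha, A., Besserve, M., and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.

Laplante, F., Ambroise, C., and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lindskog, F., McNeil, A., and Schmock, U. (2003). Kendall's tau for elliptical distributions. In *Credit Risk*, 149–156. Physica-Verlag.

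Ma, J. and Sun, Z. (2007). Copula component analysis. arXiv:cs/0703095.

Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. *Annals of Statistics* 52.

Ribot, Á., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics* 39, 811–841.

Shapiro, S. S. and Francia, R. S. (1972). An approximate analysis of variance test for normality. *Journal of the American Statistical Association* 67, 215–216.

Tanaka, H. (1973). An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 27, 47–52.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
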